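# Which Robust Operators Can Be Learned from Value Functions? A Converse to Clipped Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Xu (2026) showed that clipping the Q-learning target solves a robust MDP with a total variation (TV) penalty. The clipped target needs one transition and no dual variable, so it fits into any value-based method. We determine which other notions of robustness can be learned from value functions alone.

For every jointly convex penalty, we identify up to absolute constants the error that Bellman completeness and full coverage leave in a large state space. A dimension-free rigidity theorem shows that this error is small only if the backup is close to a generalized clipping: modify the next-stage value, average it, and apply a scalar function.

For $f$-divergence penalties we obtain a zero–one law. Two explicit families, soft clipping and a capped Kullback–Leibler (KL) penalty, have sample complexity independent of the number of states $S$. Every other $f$-divergence requires $S^{k/(k+1)}$ episodes, for every $k$, at an accuracy independent of $S$. Among norm penalties, only Wasserstein distances are learnable. Given a fail state, both learnable $f$-divergence families admit $\sqrt K$ regret with general function approximation under nominal coverability.

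## 1. Introduction

Value-based reinforcement learning scales because the Bellman backup

$$(\mathcal T q)(s,a)=r(s,a)+\mathbb E_{s'\sim P^0(\cdot|s,a)}\big[\max_{a'}q(s',a')\big] \tag{1.1}$$

is a conditional mean. Regression can estimate it even when no state is seen twice. If a function class is closed under $\mathcal T$ and the data have good coverage, the required sample size does not depend on the number of states (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

A regularized robust MDP (RRMDP) replaces the mean $PV$ by

$$\sigma(P,V)=\min_{\tilde P}\big\{\tilde PV+D(\tilde P\|P)\big\}, \tag{1.2}$$

where the penalty $D$ prices a change of dynamics. This is usually nonlinear in $P$. Building on Tang et al. (2025), Liu & Xu (2026) exploit an exception. For $D=\lambda D_{\rm TV}$,

$$\sigma(P,V)=P\min\{V,\ V_{\min}+\lambda\}, \tag{1.3}$$

so a clipped one-sample target is unbiased. They prove tabular regret bounds, and they leave open both broader perturbation models and function approximation.

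These two questions are linked. Existing guarantees for general divergences use a second function class for the dual variables of (1.2). We ask when such extra information is necessary, and we answer for all convex penalties.

- **The irreducible error.** One number, the mixing defect $\Delta$, determines up to absolute constants the two-stage error that no value-based learner can remove (Theorems 4.1 and 4.2).
- **A converse to clipping.** The defect is zero exactly when $\sigma(P,V)=G_V(P\phi_V)$ for a modified value $\phi_V$ and a scalar function $G_V$. A small defect implies an approximate representation, with no dependence on the dimension (Theorem 3.7).
- **Complete lists.** We classify the learnable $f$-divergences and norms. For every other $f$-divergence, function approximation saves no fixed power of $S$, and no fixed number of resets restores learnability (Theorems 4.4 and 4.5).
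- **Online learning.** With a fail state, every learnable $f$-divergence admits $\sqrt K$ regret under general function approximation. No coverage of the adversary's dynamics is needed (Theorem 4.6).

**Notations:** $\mathcal P(\mathcal Y)$ is the set of distributions on a finite set $\mathcal Y$, and $e_y$ is the point mass at $y$. For a signed measure $Z$ we write $Zg=\sum_yZ(y)g(y)$. We put $D_{\rm TV}(P,P')=\frac12\|P-P'\|_1$ and $V_q(s)=\max_aq(s,a)$.

## 2. Related Work

**Robust RL with function approximation.** Panaganti et al. (2022) treat TV balls, Panaganti et al. (2024) treat $f$-divergence penalties, and Ghosh et al. (2025) treat $f$-divergence balls online. All three use a dual function class. For the KL penalty, an exponential transform avoids it (Fei et al., 2021; Zhang et al., 2024), at a cost exponential in the value range. Our online algorithm follows GOLF (Jin et al., 2021) and its coverability analysis (Xie et al., 2023).

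**Lower bounds.** Lu et al. (2024), He et al. (2025) and Liu & Xu (2026) derive hardness from states that the nominal dynamics rarely reach. Our obstruction persists under full coverage. Hiding information in states that do not repeat is the classical double sampling device (Sutton & Barto, 2018, Section 11.6; Foster et al., 2022).

**Elicitation.** A statistic that minimizes an expected loss has convex level sets (Osband, 1985; Gneiting, 2011). Noarov & Roth (2023) use this condition to characterize multicalibration. The defect $\Delta$ measures how badly it fails. Embrechts et al. (2021) show that entropic risks are the only risk measures that are both elicitable and Bayes. This is the closest analogue of Theorem 4.4. Our operators also depend on $V_{\min}$, which admits two larger families, and our lower bound allows any fixed number of observations per state.

**Convex analysis.** It is classical that a convex function cannot have flat, nonparallel level sets; see Reny (2013). This is essentially the case $\Delta=0$ of Theorem 3.7. The dimension-free stability estimate is new here.

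## 3. Preliminary

Consider an episodic RRMDP with finite state layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set and unknown nominal kernels $P_h^0$. The initial law $\nu$ and the rewards $r_h\ge0$ are known, and $\sum_h\max r_h\le B$.

A **convex penalty** on $\mathcal Y$ is a jointly convex, lower semicontinuous function $D:\mathcal P(\mathcal Y)^2\to[0,\infty]$ with $D(P\|P)=0$. Examples are $f$-divergences, norms and transport costs. Indicators of their balls also qualify, so hard uncertainty sets are included.

Stage $h$ has a known convex penalty on $\mathcal S_{h+1}$, with backup $\sigma_h$ as in (1.2). Robust values are defined by $Q_H^\pi=r_H$ and

$$Q_h^\pi(s,a)=r_h(s,a)+\sigma_h\big(P_h^0(\cdot|s,a),V_{h+1}^\pi\big),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a).$$

Write $J(\pi)=\nu V_1^\pi$, $J^\star=\max_\pi J(\pi)$ and $\mathcal T_hq=r_h+\sigma_h(P_h^0,V_q)$.

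**Assumption 3.1** (Completeness). The learner has classes $\mathcal Q_h$, each containing at most $N$ functions with values in $[0,B]$. They satisfy $\mathcal Q_H=\{r_H\}$ and $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$.

For fixed $V$, the function $\sigma(\cdot,V)$ is finite, convex and lower semicontinuous on a simplex. It is therefore continuous (Rockafellar, 1970, Theorem 10.2). The backup is also 1-Lipschitz in $V$. By uniform continuity, for every $\xi>0$ there is an $L\ge B$ with

$$|\sigma(P,V)-\sigma(P',V)|\le L\,D_{\rm TV}(P,P')+\xi\quad\text{for all }P,P'\text{ and }V\in[0,B]^{\mathcal Y}. \tag{3.1}$$

We also allow $\xi=0$ when (3.1) holds with it.

### 3.1. What Is a Clipped Backup?

**Definition 3.2.** The backup is a **generalized clipping** if, for each $V\in[0,B]^{\mathcal Y}$, there are $\phi_V:\mathcal Y\to\mathbb R$ and a convex nondecreasing scalar function $G_V$ such that $\sigma(P,V)=G_V(P\phi_V)$ for all $P$.

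To give examples, let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Put $b=\lim_{t\to\infty}f(t)/t$ and

$$D_f(\tilde P\|P)=\sum_yP(y)f\big(\tilde P(y)/P(y)\big),$$

where a term with $P(y)=0$ equals $b\tilde P(y)$. The regularization weight is absorbed into $f$. Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we normalize $f'_+(1)=0$. Then $f\ge0$ and $b\in[0,\infty]$. Define

$$u(x)=\inf_{t\ge0}\{tx+f(t)\}.$$

**Proposition 3.3.** *Write $\bar V=V-V_{\min}$. The following backups are generalized clippings.*

*(a) **Soft clipping.** If $f=0$ on $[1,\infty)$, then $\sigma(P,V)=V_{\min}+Pu(\bar V)$.*

*(b) **Capped KL.** Let $\beta>0$ and $b\in(0,\infty]$. Let $f(t)=\beta(t\log t-t+1)$ for $t\le e^{b/\beta}$, continued linearly with slope $b$. Put $\bar b=\min\{b,B\}$. Then $\sigma(P,V)=V_{\min}+G(P\varphi(\bar V))$, where*

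$$\varphi(x)=\bar b+\beta-\beta e^{(\bar b-x)/\beta},\qquad G(z)=\begin{cases}\varphi^{-1}(z),&z\le\bar b,\\ z,&z\ge\bar b.\end{cases}$$

*(c) **Wasserstein.** If $D$ is the Wasserstein-1 distance of a metric $\rho$, then $\sigma(P,V)=P\phi_V$ with $\phi_V(y)=\min_{y'}\{V(y')+\rho(y,y')\}$.*

The TV penalty is case (a) with $f(t)=\lambda(1-t)_+$. It is also case (c) with the discrete metric scaled by $\lambda$. In case (b), the adversary pays a KL price for moderate reweighting and a flat price per unit of mass beyond the cap.

### 3.2. What Can a Single Transition Reveal?

**Definition 3.4.** The **mixing defect** of a penalty is

$$\Delta=\sup\Big\{\min_i\sigma(P_i,V)-\sigma\Big(\sum_ip_iP_i,\ V\Big)\Big\},$$

where the supremum is over $V\in[0,B]^{\mathcal Y}$ and all finite mixtures.

**Example 3.5.** Take the $\chi^2$ penalty $f(t)=\lambda(t-1)^2$ with $\lambda<1/6$. Let three next states have values $0$, $v=\frac12-\lambda$ and $1$. The distributions $P_1=(0,1,0)$ and $P_2=(2\lambda,0,1-2\lambda)$ both have robust value $v$. Against their equal mixture, the attack $\tilde P=(\frac14,\frac34,0)$ achieves $\frac34v+\frac1{16}+\frac\lambda8$. Hence $\Delta\ge\frac1{16}-\frac{3\lambda}8$.

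**Interpretation.** Under one treatment, half of all patients have outcome law $P_1$ and half have $P_2$. Under another, every patient has the mixed law. The first treatment has a higher robust value for every patient. A trial with one outcome per patient cannot tell the two apart.

When the defect is small, the robust value itself selects a nearly optimal one-sample target.

**Proposition 3.6.** *Assume (3.1). Fix $V$ and write $F=\sigma(\cdot,V)$. For each $v$ in the range of $F$, there is $\ell_v:\mathcal Y\to\mathbb R$ with $\max\ell_v-\min\ell_v\le L$ such that*

$$P\ell_v\le F(P)\ \text{ for all }P,\qquad P\ell_v\ge v-\Delta-\xi\ \text{ whenever }F(P)\ge v.$$

Convexity forces these targets to be nearly affine images of one another. Let $d$ be the distance to generalized clippings:

$$d=\sup_V\ \inf_{G,\phi}\ \max_P|\sigma(P,V)-G(P\phi)|,$$

where $G$ is convex and nondecreasing.

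**Theorem 3.7** (Rigidity). *The following hold for every convex penalty.*

1. *$\Delta=0$ if and only if the backup is a generalized clipping.*
2. *If (3.1) holds and $\Delta<\xi^8/(2500L^7)$, then $d\le6\xi$.*
3. *If (3.1) holds with $\xi=0$, then $\Delta/2\le d\le16L^{7/8}\Delta^{1/8}$.*

The constants do not depend on $|\mathcal Y|$.

## 4. Algorithm Design and Main Results

We start with offline data. Each stage $h<H$ has its own independent sample of $n$ transitions, with $(s,a)\sim\mu_h$ and $s'\sim P_h^0(\cdot|s,a)$. Write $\hat{\mathbb E}_h$ for the sample mean.

Fix a minimizer in (1.2) for each $(P,V)$. Call a kernel sequence *adversarial* if each stage is the minimizer for the nominal kernel and some $V\in[0,B]^{\mathcal S_{h+1}}$. The data have **coverage $C$** if the stage-$h$ occupancy of every policy, under every adversarial sequence, is at most $C\mu_h$ for $h<H$.

> **Algorithm 1: Fitted Q-iteration with value-indexed targets**
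>
> Set $\hat q_H=r_H$. For $h=H-1,\dots,1$:
>
> 1. Apply Proposition 3.6 to $V=V_{\hat q_{h+1}}$. For $v$ outside the range of $F$, use the nearest endpoint. For $q\in\mathcal Q_h$, define the target $Y_q=r_h(s,a)+\ell_{(q-r_h)(s,a)}(s')$.
> 2. Choose $\tilde q\in\arg\max_{q\in\mathcal Q_h}\hat{\mathbb E}_hY_q$.
> 3. Choose $\hat q_h\in\arg\min_{q\in\mathcal Q_h}\max_w|\hat{\mathbb E}_h[w\,(q-Y_{\tilde q})]|$, where $w$ ranges over $\operatorname{sign}(q'-q'')$ with $q',q''\in\mathcal Q_h$.
>
> Return the greedy policy $\hat\pi$.

Steps 2 and 3 follow the two-fit scheme of Panaganti et al. (2022), with the value class supplying the dual variables. Step 3 is the minimum distance estimator of Yatracos (1985).

**Theorem 4.1.** *Suppose Assumption 3.1 holds and the data have coverage $C$. Suppose every stage satisfies (3.1) and has defect at most $\Delta$. With probability at least $1-\delta$,*

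$$J^\star-J(\hat\pi)\le4C(H-1)(\Delta+\xi)+O\Big(CHL\sqrt{\log(HN/\delta)/n}\Big).$$

The defect cannot be removed even in the simplest setting. A **two-stage problem** has:

- horizon $H=2$, two actions and $\mathcal S_2=\mathcal Y$;
- a uniform initial law on $S$ states;
- complete classes with $N=2$.

Uniformly random actions then give coverage $C=2$. Let $\operatorname{err}(n,S)$ be the minimax expected suboptimality over these problems after $n$ nominal episodes. The learner may act adaptively and use unlimited computation.

**Theorem 4.2.** *For every convex penalty, $\operatorname{err}(n,S)\ge\Delta/4$ whenever $n\le\sqrt S$. Moreover,*

$$\Delta/4\ \le\ \lim_{n\to\infty}\ \sup_S\ \operatorname{err}(n,S)\ \le\ 8\Delta .$$

Call the penalty **learnable** if this limit is zero. Theorems 3.7 and 4.2 give the converse to clipped Q-learning.

**Corollary 4.3.** *A convex penalty is learnable if and only if its backup is a generalized clipping.*

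### 4.1. Which Penalties Are Learnable?

**Theorem 4.4** (Zero–one law for $f$-divergences). *Exactly one of the following holds.*

1. *The function $f$ is a soft clipping or a capped KL. Then $D_f$ is learnable for all $\mathcal Y$ and $B$. Theorem 4.1 applies with $\Delta=\xi=0$ and with $L$ independent of the state space.*
2. *For every integer $k\ge1$, there are $\mathcal Y$, $B$ and $\varepsilon>0$ such that, for all $S$,*
$$\operatorname{err}(n,S)\ge\varepsilon\qquad\text{whenever }n\le S^{k/(k+1)}.$$
*If each episode instead reveals $k$ independent successors for each action, the error is still at least $\varepsilon$ for $n\le\sqrt S$.*

A tabular plug-in estimate reaches any fixed accuracy with $O(S)$ episodes, by (3.1). The exponent of $S$ is therefore either zero or one.

Case 2 includes the $\chi^2$, Hellinger, reverse KL and Jensen–Shannon penalties. Its hard instances contain a fail state and have full-support kernels, so forbidding support shifts does not help. Rescaling rewards is the same as rescaling $f$, so one may equivalently fix $B=1$ and vary the regularization weight.

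**Theorem 4.5** (Norms). *Let $D(\tilde P\|P)=\|\tilde P-P\|$ for a norm on the signed measures of total mass zero. Then $D$ is learnable for all $B$ if and only if it is the Wasserstein-1 distance of the metric $\rho(y,y')=\|e_y-e_{y'}\|$.*

Wasserstein norms have polyhedral unit balls. On three or more states, the theorem thus excludes the $\ell_p$ norms with $1<p<\infty$. It also excludes maximum mean discrepancies with strictly positive definite kernels.

### 4.2. Online Learning with a Fail State

Suppose each layer $h\ge2$ has a fail state with zero reward that leads to the next fail state. Suppose also that all functions in $\mathcal Q_h$ vanish there.

For a learnable $f$-divergence, the backup is then $G(P\varphi(V))$. Here $(\varphi,G)=(u,\mathrm{id})$ for soft clipping, and $(\varphi,G)$ is as in Proposition 3.3(b) for capped KL. Put $\Lambda=\varphi(B)-\varphi(0)$.

For $q\in\mathcal Q_h$ and $h<H$, let $z_q=G^{-1}(q-r_h)$. Discard $q$ unless $z_q$ is defined and takes values in $[\varphi(0),\varphi(B)]$. No backup is discarded, so completeness is preserved.

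Let $C_0$ be the nominal coverability. That is, there are unknown distributions $\mu_h$ with $d_h^\pi\le C_0\mu_h$ for every nominal occupancy $d_h^\pi$.

> **Algorithm 2: Optimistic clipped regression**
>
> Put $\iota=\log(HN^2/\delta)$. In episode $k$:
>
> 1. Define $\mathcal L_h(q,q')=\sum_{j<k}\big(z_q(s_h^j,a_h^j)-\varphi(V_{q'}(s_{h+1}^j))\big)^2$.
> 2. Keep the sequences $(q_1,\dots,q_H)$ with $\mathcal L_h(q_h,q_{h+1})\le\min_{q\in\mathcal Q_h}\mathcal L_h(q,q_{h+1})+8\Lambda^2\iota$ for all $h<H$.
> 3. Choose one that maximizes $\nu V_{q_1}$, and run its greedy policy $\pi^k$ in the nominal environment.

**Theorem 4.6.** *Under these conditions and Assumption 3.1, with probability at least $1-\delta$,*

$$\sum_{k=1}^K\big(J^\star-J(\pi^k)\big)=O\Big(\Lambda H\big(C_0+\sqrt{C_0K\iota\log(1+K)}\big)\Big).$$

For the TV penalty, $\Lambda=\min\{\lambda,B\}$. For capped KL, $\Lambda\le\beta e^{b/\beta}$ at every horizon. A fixed cap thus removes the factor $e^{B/\beta}$ that the uncapped penalty incurs.

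*Remark 4.7.* If rewards are unknown, random and possibly correlated with the next state, the scalar function $G_V$ is no longer allowed. Put $\phi_V(y)=\sigma(e_y,V)$ and $\Delta'=\max_{P,V}\{P\phi_V-\sigma(P,V)\}$.

By convexity, the observed reward plus $\phi_V(s')$ has bias between $0$ and $\Delta'$. Using this target in Step 3 of Algorithm 1 gives limiting two-stage error $O(\Delta')$.

Conversely, take a maximizing pair $(P,V)$ and pay $B-\phi_V(y)$ on arrival at $y$, which at most doubles the value range. Let one action draw $y\sim P$ once per initial state, and let the other draw it afresh on each visit. Their robust values are $B$ and $B-\Delta'$, and the proof of Lemma B.1 gives error at least $\Delta'/4$. In this model, learnability is therefore equivalent to having an unbiased one-sample target.

## 5. Conclusions

The form behind clipped Q-learning is necessary for learning from value functions alone. Among $f$-divergences it extends exactly to soft clipping and capped KL, and among norms exactly to Wasserstein distances. Other penalties need further information, such as a dual class, a model class, smoothness or many resets.

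Several limitations remain. First, the algorithms search finite classes and need not be computationally efficient. Second, the accuracy $\varepsilon$ in Theorem 4.4 depends on $k$ and is not explicit. Third, we do not claim that the exponent $1/8$ is sharp. Finally, the lower bounds use two stages, so they do not show that the factor $CH$ in Theorem 4.1 is necessary.

## A. Proof of Results in Section 3

### A.1. Proof of Proposition 3.3

By translation we may assume $V_{\min}=0$, and by continuity that $P$ has full support. Since $u=-\infty$ below $-b$, the supremum in Lemma C.1 is over $\eta\le b$.

In case (a), $b=0$. On $[0,\infty)$ the function $u$ is concave and $0\le u(x)\le x$, so it is 1-Lipschitz. Hence $\eta=0$ is optimal.

In case (b), $u(x)=\beta(1-e^{-x/\beta})$ for $x\ge-b$. The dual objective is $\eta+\beta-\beta e^{\eta/\beta}Pe^{-V/\beta}$. Its unconstrained maximizer, and its maximum, both equal

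$$-\beta\log Pe^{-V/\beta}=\varphi^{-1}(P\varphi(V))\in[0,B].$$

If this exceeds $\bar b$, the constrained maximizer is $b=\bar b$, with value $P\varphi(V)$.

In case (c), minimize over couplings. Each $y$ can be sent separately to its best destination. ∎

### A.2. Proof of Proposition 3.6

On the compact convex set $\mathcal K=\operatorname{conv}\{P:F(P)\ge v\}$ we have $F\ge v-\Delta$. For $P\in\mathcal K$ and any $P'$, (3.1) gives

$$\max_{g\in[0,L]^{\mathcal Y}}\{F(P')+(P-P')g\}=F(P')+L\,D_{\rm TV}(P,P')\ge v-\Delta-\xi.$$

The expression in braces is convex in $(P,P')$ and linear in $g$. By the minimax theorem, one $g$ satisfies the bound for all $(P,P')$. Take $\ell_v=g+\min_{P'}\{F(P')-P'g\}$. ∎

### A.3. Proof of Theorem 3.7

**Part 2.** Fix $V$, write $F=\sigma(\cdot,V)$, and rescale so that $L=1$. Let $P_-$ and $P_+$ attain the minimum $m$ and the maximum $M$ of $F$. Then $M-m\le1$. If $M-m\le6\xi$, a constant approximation suffices, so assume otherwise. Put

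$$\zeta=\xi^8/2500>\Delta,\qquad n=\lceil48/\xi^4\rceil,\qquad\text{so that }\zeta n^2\le1.$$

*Step 1: normalized targets.* Let $R_t=(1-t)P_-+tP_+$ and $g(t)=F(R_t)$. This function is continuous and nondecreasing. By (3.1), the interval

$$I=\{t:m+2\xi\le g(t)\le M-2\xi\}$$

lies in $[\xi,1-\xi]$.

Apply Proposition 3.6 with a second pair $(L',\xi')$ such that $\Delta+\xi'\le\zeta$. For each $t\in I$ this gives an affine minorant $\ell_t$ of $F$ with $P\ell_t\ge g(t)-\zeta$ whenever $F(P)\ge g(t)$.

Let $s_t=(P_+-P_-)\ell_t$. We have

$$ts_t\ge g(t)-\zeta-m\ge\xi,\qquad(1-t)s_t\le M-g(t)+\zeta\le1-t+2\xi,$$

so $\xi\le s_t\le3$. Define $\phi_t=(\ell_t-P_-\ell_t)/s_t$. Then $R_x\phi_t=x$ for every $x$, and

$$F(P)\ge g(t)\quad\Longrightarrow\quad P\phi_t\ge t-\zeta/\xi. \tag{A.1}$$

We claim that $\|\phi_t\|_\infty\le2/\xi$. The inequality $\ell_t\le M$ gives $\phi_t\le t+1/\xi$. For the lower bound, (3.1) gives $F((1-\xi)P_++\xi e_y)\ge M-2\xi\ge g(t)$. Then (A.1) yields $1-\xi+\xi\phi_t(y)\ge0$.

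*Step 2: neighboring targets agree.* Let $t,t'\in I$ with $|t-t'|\le1/n$. Put $\omega=(s_{t'}-s_t)(t'-t)$, and let $x$ solve $R_x\ell_{t'}=g(t)$. Then

$$0\le g(t)-R_t\ell_{t'}\le\zeta+R_t(\ell_t-\ell_{t'})=\zeta+R_{t'}(\ell_t-\ell_{t'})+\omega\le2\zeta+\omega.$$

Hence $0\le x-t\le(2\zeta+\omega)/\xi\le\xi/2$.

Fix $y$ and put $\theta=\xi^2/8$. We have $x\in[\xi,1-\xi/2]$ and $|\theta\phi_{t'}(y)|\le\xi/4$. So there is $c\in[0,1]$ for which $P=\theta e_y+(1-\theta)R_c$ satisfies $P\phi_{t'}=x$. For this $P$, we have $F(P)\ge P\ell_{t'}=g(t)$. By (A.1),

$$\theta\big(\phi_{t'}(y)-\phi_t(y)\big)=P\phi_{t'}-P\phi_t\le(3\zeta+\omega)/\xi.$$

Exchanging $t$ and $t'$ gives $\|\phi_t-\phi_{t'}\|_\infty\le8(3\zeta+\omega)/\xi^3$.

*Step 3: all targets agree.* Join any two points of $I$ by $n$ equal steps. The terms $\omega$ telescope, with sum at most $3/n$. Therefore, for all $t,t'\in I$,

$$\|\phi_t-\phi_{t'}\|_\infty\le\frac8{\xi^3}\Big(3\zeta n+\frac3n\Big)\le\xi.$$

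Let $\phi$ be any one $\phi_t$, and set $G(z)=\max\{m,\sup_{t\in I}(P_-\ell_t+s_tz)\}$. Since $s_t\le3$, the value $G(P\phi)$ is within $3\xi$ of $\max\{m,\sup_tP\ell_t\}$.

The latter lies in $[F(P)-3\xi,F(P)]$. This is clear if $F(P)\le m+2\xi$. Otherwise, use the $t$ with $g(t)=\min\{F(P),M-2\xi\}$. Part 2 follows.

**Part 3.** For the upper bound, apply part 2 and let $\xi$ decrease to $(2500L^7\Delta)^{1/8}$. For the lower bound, every mixture $\bar P$ has a component with $P_i\phi\le\bar P\phi$. Since $G$ is nondecreasing, $\Delta\le2d$. This last inequality does not use (3.1).

**Part 1.** One direction follows from $\Delta\le2d$. For the other, suppose $\Delta=0$ and $F$ is not constant.

Part 2 gives approximations $G_j(P\phi_j)$ with errors tending to zero. Normalize each $\phi_j$ to have minimum $0$ and maximum $1$, and pass to a subsequential limit $\phi$. Then $P\phi<P'\phi$ implies $F(P)\le F(P')$. By continuity, $P\phi\le P'\phi$ implies the same.

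Thus $F(P)=G(P\phi)$ with $G$ nondecreasing. Restricting $F$ to a segment on which $P\phi$ runs from $0$ to $1$ shows that $G$ is convex. ∎

## B. Proof of Results in Section 4

### B.1. Proof of Theorem 4.1

We may assume $\xi\le B$, so that $|\ell_v|\le3L$. Fix $h$ and condition on the data of later stages. By Hoeffding's inequality and a union bound, all $O(N^4)$ sample means in Algorithm 1 are within

$$\epsilon=O\big(L\sqrt{\log(HN/\delta)/n}\big)$$

of their expectations, except with probability $\delta/H$.

Let $q^\dagger=\mathcal T_h\hat q_{h+1}\in\mathcal Q_h$, and let $m_q$ be the mean of $Y_q$ given $(s,a)$. Proposition 3.6 gives $m_q\le q^\dagger$ for all $q$, and $m_{q^\dagger}\ge q^\dagger-\Delta-\xi$. By Step 2, the nonnegative function $g=q^\dagger-m_{\tilde q}$ satisfies $\mu_hg\le\Delta+\xi+2\epsilon$.

In Step 3, the score of $q^\dagger$ is at most $\mu_hg+\epsilon$, so the same holds for $\hat q_h$. With $w=\operatorname{sign}(\hat q_h-q^\dagger)$,

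$$\mu_h|\hat q_h-q^\dagger|=\mu_h[w(\hat q_h-m_{\tilde q})]-\mu_h[wg]\le2\mu_hg+2\epsilon\le2(\Delta+\xi)+6\epsilon. \tag{B.1}$$

It remains to propagate the errors. If $\tilde P$ is a minimizer for $(P,V')$, then $\sigma(P,V)-\sigma(P,V')\le\tilde P(V-V')$. Write $\hat V_h=V_{\hat q_h}$ and $\mathcal E_h=|\hat q_h-\mathcal T_h\hat q_{h+1}|$. There are therefore adversarial kernels $\tilde P_h,\tilde P'_h$ with

$$V_h^\star-\hat V_h\le\mathcal E_h+\tilde P_h(V_{h+1}^\star-\hat V_{h+1}),\qquad\hat V_h-V_h^{\hat\pi}\le\mathcal E_h+\tilde P_h'(\hat V_{h+1}-V_{h+1}^{\hat\pi}).$$

The right sides are evaluated at the actions of $\pi^\star$ and $\hat\pi$, respectively. Unrolling both gives $J^\star-J(\hat\pi)\le2C\sum_{h<H}\mu_h\mathcal E_h$. Now apply (B.1). ∎

### B.2. Proof of Theorem 4.2

**Lemma B.1.** *Let $\mathbf P,\mathbf P'$ be random distributions on $\mathcal Y$, each taking finitely many values. Suppose that $\sigma(\mathbf P,V)=v>v'=\sigma(\mathbf P',V)$ surely, and that $\mathbb E\mathbf P^{\otimes k}=\mathbb E\mathbf P'^{\otimes k}$. Then $\operatorname{err}(n,S)\ge(v-v')/4$ for $n\le S^{k/(k+1)}$. With $k$ successors per action and episode, the same bound holds for $n\le\sqrt S$.*

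*Proof.* Set $r_1=0$ and $r_2(y,a)=V(y)$. Draw $\theta\in\{0,1\}$ uniformly. Independently for each initial state, draw the kernel of action $\theta$ as $\mathbf P$ and that of action $1-\theta$ as $\mathbf P'$.

The first-stage Q-function equals $v$ on action $\theta$ and $v'$ on the other action. It has two possible forms, so one fixed class of size two is complete for every realization.

Draw $k$ successors for every state-action pair in advance. By the moment condition, this table is independent of $\theta$. Some initial state occurs more than $k$ times with probability at most $\binom n{k+1}S^{-k}\le\frac12$.

On the complementary event, the learner sees only entries of the table. Its output is then independent of $\theta$ and loses $(v-v')/2$ in expectation. For the second claim, use the event that no initial state repeats. ∎

To prove the theorem, take any $V$ and mixture $\bar P=\sum_ip_iP_i$ with $v=\min_i\sigma(P_i,V)>\sigma(\bar P,V)$. By continuity, there are $\theta_i\in(0,1]$ such that $P_i'=\bar P+\theta_i(P_i-\bar P)$ has robust value exactly $v$.

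With weights proportional to $p_i/\theta_i$, the $P_i'$ still average to $\bar P$. Apply Lemma B.1 with $k=1$ and $\mathbf P'=\bar P$, and take the supremum over mixtures. This proves the lower bound.

For the upper bound, apply Theorem 4.1 with $H=C=2$. Let $n\to\infty$, and then let $\xi,\delta\to0$. ∎

### B.3. Proof of Theorem 4.4

For the two listed families, Proposition 3.3 gives $\Delta=0$. Their functions $G$ are 1-Lipschitz, so (3.1) holds with $\xi=0$ and $L=\max\{B,\varphi(B)-\varphi(0)\}$.

Suppose now that $f$ is in neither family. Then $b>0$. We will find a level set of the backup that lies in no algebraic hypersurface of degree $k$, and use it to match $k$ moments.

**Step 1: a curve that is not a line.** On $(-b,\infty)$, the function $u$ is finite, concave and nondecreasing. It satisfies $u(0)=0$ and $u(x)\le x$. Let $w$ be its right derivative.

Since $f'_+(1)=0$, we have $u(x)<x$ for $x<0$, and hence $w>1$ there. Since $f(t)$ is finite for some $t<1$, we have $w(\infty)<1$.

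Suppose the planar set $\Gamma=\{(u(x),w(x)):x>-b\}$ lay on a line. Since $u$ is not constant, $w$ would be an affine function of $u$. The facts above then force $u'=1-u/\beta$ for some $\beta>0$. So $u(x)=\beta(1-e^{-x/\beta})$ on $(-b,\infty)$. By conjugacy, $f$ would be a capped KL. Thus $\Gamma$ is not collinear.

**Step 2: subspaces inside one level set.** The convex hull of $\Gamma$ has nonempty interior and has points on both sides of height $1$. So some $(c,1)$ is interior to the hull of finitely many points $(u(x_i),w(x_i))$. Since $w$ is monotone and right-continuous, we may take the $x_i$ to be continuity points of $w$.

Choose $\eta_0\in(0,b)$ with all $y_i=x_i+\eta_0$ positive, and put $v=\eta_0+c$. For $y\ge0$, define

$$\alpha_\eta(y)=\eta+u(y-\eta)-v,\qquad\gamma_\eta(y)=1-w(y-\eta).$$

For all $\eta$ in some open interval $E\subset(0,b)$ around $\eta_0$,

$$(0,0)\in\operatorname{int}\operatorname{conv}\{(\alpha_\eta(y_i),\gamma_\eta(y_i))\}_i. \tag{B.2}$$

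Concavity gives $\alpha_\eta(y)-\eta\gamma_\eta(y)\ge u(y)-v\ge-v$. So (B.2) forces $v>0$.

Let $\mathcal Y\subset[0,\infty)$ be any finite set containing $0$ and the $y_i$. Put $V(y)=y$, $F=\sigma(\cdot,V)$ and

$$W_\eta=\{Z\in\mathbb R^{\mathcal Y}:Z\alpha_\eta=Z\gamma_\eta=0\}.$$

By (B.2), $W_\eta$ contains a full-support distribution. For every such $P$, the condition $P\gamma_\eta=0$ makes $\eta$ optimal in Lemma C.1. The condition $P\alpha_\eta=0$ then gives $F(P)=v$.

Let $\Pi$ be a homogeneous polynomial of degree $k$ that vanishes on all full-support $P$ with $F(P)=v$. It vanishes on a nonempty open subset of each $W_\eta$, and hence on all of $W_\eta$. Steps 3 and 4 show that $\Pi=0$ for a suitable $\mathcal Y$.

**Step 3: many independent subspaces.** Choose points $\eta_1,\eta_2,\ldots\in E$ for as long as all the functions $\alpha_{\eta_j},\gamma_{\eta_j}$ remain jointly linearly independent on $[0,\infty)$.

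Suppose we obtain $k+1$ points. Take $\mathcal Y$ on which these functions are independent, and use the $2k+2$ corresponding linear forms among the coordinates of $\mathbb R^{\mathcal Y}$. Vanishing on $W_{\eta_j}$ forces every monomial of $\Pi$ to contain a variable from the $j$th pair. A monomial of degree $k$ cannot do so for $k+1$ pairs. Hence $\Pi=0$.

Otherwise, there is a finite-dimensional space $U$ such that $\alpha_\eta$ and $\gamma_\eta$ are linearly dependent modulo $U$ for every $\eta\in E$. We claim that the $\alpha_\eta$ span a finite-dimensional space on some open subinterval $E'$.

This is immediate if every $\alpha_\eta$ lies in $U$. If not, choose a finitely supported signed measure $Z$ that annihilates $U$ and has $Z\alpha_\eta\ne0$ on an open interval $E'$. Let $Z'$ be any other finitely supported measure that annihilates $U$.

The ratio $Z'\alpha_\eta/Z\alpha_\eta$ is locally Lipschitz. Its derivative vanishes almost everywhere, because $\partial_\eta\alpha_\eta(y)=\gamma_\eta(y)$ almost everywhere and the pair is dependent modulo $U$. So $\alpha_\eta/Z\alpha_\eta$ is constant modulo $U$, which proves the claim.

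By Lemma C.2, $u$ is then an exponential polynomial on $(-\sup E',\infty)$.

**Step 4: exponential polynomials.** Extend this exponential polynomial to an entire function. Let $\mathcal M$ be the complex span of the functions $\eta\mapsto\alpha_\eta(y)$ for $y\ge0$. It is finite-dimensional. Differentiating in $y$ shows that it contains

$$\mathcal M_0=\operatorname{span}\{\eta\mapsto u^{(j)}(-\eta):j\ge1\}.$$

The space $\mathcal M_0$ is invariant under differentiation. It therefore has a basis of functions $\eta^ie^{\omega\eta}$ that is closed under lowering $i$.

Its dimension is at least two. Otherwise $u'$ would be an affine function of $u$, contrary to (B.2). Also, $u$ is not a polynomial, because a concave nondecreasing polynomial on a right half-line is affine.

Hence, for some $\omega\ne0$, the space $\mathcal M_0$ contains both $e^{\omega\eta}$ and $Y_0e^{\omega\eta}$. Here either $Y_0=\eta$, or $Y_0=e^{\tau\eta}$ with $\tau\ne0$.

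Let $u_0$ be the polynomial part of $u$. The remaining part of $u(-\eta)$ lies in $\mathcal M_0$, so

$$a(\eta)=\eta-v+u_0(-\eta)\in\mathcal M.$$

This polynomial is not constant. If it were, $u'-1$ would have only nonzero exponents $\kappa_j$, yet would tend to $w(\infty)-1\ne0$. To see that this is impossible, let $T_h$ be translation by a small $h>0$. A product of the operators $T_h-e^{\kappa_jh}$ annihilates $u'-1$, but multiplies its limit by a nonzero number.

Put $X=a(\eta)e^{-\omega\eta}$. Any two monomials $X^iY_0^j$ differ in their exponent or in their polynomial degree. They are thus linearly independent, so **$Y_0$ is not algebraic over $\mathbb C(X)$.**

Take $\mathcal Y$ large enough that $Z\mapsto Z\alpha_\eta$ maps $\mathbb C^{\mathcal Y}$ onto $\mathcal M$. Choose $Z_1$ and $Z_2$ that map to $a$ and $e^{\omega\eta}$. Suppose $\Pi\ne0$, and take $Z$ with $\Pi(Z)\ne0$. Define the meromorphic functions

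$$Y=e^{-\omega\eta}Z\alpha_\eta,\qquad s=Y'/X',\qquad t=Y-sX.$$

For $\eta\in E'$ with $X'(\eta)\ne0$, the vector $Z-s(\eta)Z_1-t(\eta)Z_2$ lies in the complexification of $W_\eta$. Hence $\Pi(Z-sZ_1-tZ_2)=0$. This is a nontrivial polynomial relation between $s$ and $t$. Note also that $t'=-s'X$.

- If $s$ is constant, so is $t$, and $Y=sX+t\in\mathbb C(X)$.
- Otherwise $t$ is algebraic over $\mathbb C(s)$. Differentiating its minimal equation shows that $X=-t'/s'$ is algebraic over $\mathbb C(s)$, and then so is $Y=t+sX$.

In both cases $Y$ is algebraic over $\mathbb C(X)$. The vectors $Z$ with $\Pi(Z)\ne0$ span $\mathbb C^{\mathcal Y}$. So every element of $e^{-\omega\eta}\mathcal M$ is algebraic over $\mathbb C(X)$. This includes $Y_0$, a contradiction. Thus $\Pi=0$.

**Step 5: matching moments.** Since no nonzero form of degree $k$ vanishes on the level set, there are full-support $P_1,\dots,P_m$ with $F(P_i)=v$ whose powers $P_i^{\otimes k}$ form a basis of the symmetric tensors.

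We have $F(e_0)=0<v$. By convexity and continuity, for small $\epsilon>0$ there are $t_i\le\epsilon$ such that $P_i'=(1-t_i)P_i+t_ie_0$ has value $(1-\epsilon)v$.

For $\epsilon$ small enough, the tensors $P_i'^{\otimes k}$ are still a basis. The coefficients of $m^{-1}\sum_iP_i^{\otimes k}$ in this basis are close to $1/m$, hence positive. Summing all tensor entries shows that they add up to one. Lemma B.1 now applies with $B=\max\mathcal Y$. ∎

### B.4. Proof of Theorem 4.5

Sufficiency is Proposition 3.3(c). For necessity, let $\|\cdot\|_*$ be the dual seminorm, which vanishes exactly on constants. Put $\mathcal G=\{g:\|g\|_*\le1\}$. The minimax theorem gives

$$\sigma(P,V)=\max\{Pg:g\in\mathcal G,\ g\le V\}. \tag{B.3}$$

We first show that $\mathcal G$ is closed under pointwise maxima. Suppose $g_1,g_2\in\mathcal G$ but $V=\max\{g_1,g_2\}\notin\mathcal G$. Adding a constant, we may assume $V\ge0$. Corollary 4.3 gives $\sigma(P,V)=G(P\phi)$.

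Take a full-support $P$ and a maximizer $g$ in (B.3). Then $\|g\|_*=1$, since otherwise moving $g$ toward $V$ would improve it. Also $\min(V-g)=0$.

The affine function $P'\mapsto P'g$ touches $G(P'\phi)$ from below at the interior point $P$. It is therefore constant in the directions that preserve $P'\phi$. It cannot increase in directions that decrease $P'\phi$. So $g=a\phi+c$ with $a\ge0$.

The conditions $\|g\|_*=1$ and $\min(V-g)=0$ determine $a$ and $c$. Thus one $g$ is optimal for every full-support $P$, and by continuity for every $P$. But $\sigma(e_y,V)=V(y)$ by (B.3). Hence $V=g\in\mathcal G$, a contradiction.

By symmetry, $\mathcal G$ is also closed under minima. Let $g$ be 1-Lipschitz for $\rho$. Since $\rho(y,y')=\max_{g'\in\mathcal G}\{g'(y)-g'(y')\}$, scaling and translation give $g_{y,y'}\in\mathcal G$ that agrees with $g$ at $y$ and $y'$. Then

$$g=\max_y\min_{y'}g_{y,y'}\in\mathcal G.$$

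Conversely, every member of $\mathcal G$ is 1-Lipschitz. Kantorovich–Rubinstein duality completes the proof. ∎

### B.5. Proof of Theorem 4.6

If $\Lambda=0$, all Q-functions equal the rewards and the regret is zero. Assume $\Lambda>0$.

**Confidence sets.** Fix $h,q,q'$. Let $Y_j$ be the contribution of episode $j$ to $\mathcal L_h(q,q')-\mathcal L_h(\mathcal T_hq',q')$. Given earlier episodes, its mean is $m_j=d_h^{\pi^j}(z_q-z_{\mathcal T_hq'})^2$. Its conditional second moment is at most $4\Lambda^2m_j$, and $|Y_j|\le\Lambda^2$.

The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that $\exp\big(\sum_j(m_j/2-Y_j)/(8\Lambda^2)\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{j<k}Y_j\ge\frac12\sum_{j<k}m_j-8\Lambda^2\iota\qquad\text{for all }k,h,q,q'.$$

On this event $Q^\star$ is never excluded. Moreover, the residuals $\mathcal E_h^k=|z_{q_h}-z_{\mathcal T_hq_{h+1}}|$ of the sequence chosen in episode $k$ satisfy

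$$\sum_{j<k}d_h^{\pi^j}(\mathcal E_h^k)^2\le32\Lambda^2\iota. \tag{B.4}$$

**Errors propagate under the nominal kernel.** For $r\ge0$, the map $z\mapsto\varphi(r+G(z))$ is 1-Lipschitz on $z\ge\varphi(0)$. This is immediate for soft clipping. For capped KL, concavity gives

$$0\le\varphi'(r+G(z))G'(z)\le\varphi'(G(z))G'(z)\le1.$$

Write $\pi=\pi^k$. Let $\Gamma_h=|z_{q_h}-P_h^0\varphi(V_{h+1}^\pi)|$ for $h<H$, and $\Gamma_H=0$. Since $\pi$ is greedy for the chosen sequence,

$$\Gamma_h\le\mathcal E_h^k+P_h^0\big[\Gamma_{h+1}(\cdot,\pi_{h+1}(\cdot))\big].$$

Optimism and the 1-Lipschitz property of $G$ now give

$$J^\star-J(\pi^k)\le\nu(V_{q_1}-V_1^{\pi^k})\le\sum_{h<H}d_h^{\pi^k}\mathcal E_h^k.$$

**Summing over episodes.** We use the argument of Xie et al. (2023). Fix $h$, and write $d^k=d_h^{\pi^k}$ and $A^k=\sum_{j<k}d^j$. The terms with $A^k(x)<C_0\mu_h(x)$ contribute at most $2C_0\Lambda$ in total.

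On the other terms, $A^k\ge(A^k+C_0\mu_h)/2$. Cauchy–Schwarz and (B.4) bound their sum by

$$\Big(2C_0\sum_x\mu_h(x)\sum_k\frac{d^k(x)}{A^k(x)+C_0\mu_h(x)}\Big)^{1/2}\big(32K\Lambda^2\iota\big)^{1/2}.$$

Each fraction lies in $[0,1]$. Using $t\le2\log(1+t)$ on this interval, the inner sum telescopes to at most $2\log(1+K)$. Summing over $h$ proves the theorem. ∎

## C. Auxiliary Lemmas

**Lemma C.1** (Ben-Tal & Teboulle, 2007; see also Liu & Xu, 2026, Lemma C.1). *For $f$ and $u$ as in Section 3.1 and every full-support $P$,*

$$\min_{\tilde P}\{\tilde PV+D_f(\tilde P\|P)\}=\sup_{\eta\in\mathbb R}\{\eta+Pu(V-\eta)\}.$$

**Lemma C.2** (Levi-Civita's theorem, local form). *Let $I,I'$ be open intervals, and let $u$ be continuous on $I+I'$. Suppose the functions $x\mapsto u(x+y)$ on $I$, for $y\in I'$, span a finite-dimensional space $U$. Then $u$ is an exponential polynomial on $I+I'$, that is, a finite sum of polynomials times complex exponentials.*

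*Proof.* Integrating the translates against smooth test functions of $y$ gives smooth elements of $U$. These approximate every translate, so they span $U$. Hence $u$ is smooth.

Differentiating in $y$ shows that $U$ is invariant under $d/dx$. By the Cayley–Hamilton theorem, $u$ satisfies a single constant-coefficient linear differential equation on every $I+y$, and therefore on $I+I'$. ∎
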